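# On Opposed Influence, Odd Norms and a One-Sided Welch Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kounavis, Dia and Ramazanli give conditions under which labels determine the sign of an influence value: a training point helps the points that share its label and harms the others. We ask how badly this rule can fail without those conditions. For a binary classifier with $d$ parameters, we divide the sum of the $p$-th powers of the influence magnitudes that violate the rule by the same sum for those that obey it. This ratio is bounded independently of $d$ if and only if $p$ is an odd integer. For every other $p>0$, all but a polynomially small fraction of the influence can have the wrong sign, even for an accurate, exactly trained linear classifier with non-negative features. We determine the worst ratio up to a constant factor for all $p\le 3$ and for $p=4$. One ingredient is a sharp inequality of independent interest: independent, identically distributed unit vectors satisfy $\mathbb E\langle X,Y\rangle^2\le 2\,\mathbb E\max(\langle X,Y\rangle,0)^{3/2}$ in every dimension.

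## 1 Introduction

The sign of an influence value tells whether a training point is helpful or harmful to a prediction. Theorem 4 of Kounavis et al. [1] reads this sign from the two labels alone. Its main assumptions are that the classifier inputs are non-negative and that the inverse Hessian has almost positive elements, and their validity is left open in [1]. Individual exceptions to the rule are known [2]. One might still expect a fixed share of the influence to obey it, because an inverse Hessian is positive definite even when its elements are not positive.

We test this expectation, measuring influence in the $\mathbb L_p$ sense for models with $d$ parameters. The answer depends on the arithmetic of $p$:

- If $p$ is an odd integer, at least half of the influence obeys the rule. For every other $p>0$, the share that obeys it can vanish as a power of $d$ (Theorem 3).
- For $p\le3$, the worst ratio of violating to obeying influence has order $d^{\alpha(p)}$, where $\alpha$ is an explicit function with four pieces. The order is $d^{1/3}$ for $p=2$. For $p=4$ it is $d^{1/4}$ (Theorem 4).
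- The upper bounds hold for any differentiable model, and also for the classification and relative influence functions of [1]. The lower bounds are attained by a single linear layer (Theorem 1).
- The sum of the squared elements of a correlation matrix is at most twice the sum of the $3/2$ powers of its positive elements. Both the constant and the exponent are optimal (Theorem 2).

## 2 Preliminaries and notation

Let $\mathcal Z=\{z_i=(x_i,y_i),\ i\in[1,n]\}$ be a data set with labels $y_i\in\{0,1\}$, where points may repeat. A model with $\mu$ parameters outputs $\sigma(f(x,\theta))$, where $\sigma(u)=1/(1+e^{-u})$. The loss $\mathcal L$ is the binary cross entropy, and $\hat\theta$ minimizes its average over $\mathcal Z$. As in [1], the Hessian $H$ of this average at $\hat\theta$ is assumed positive definite. A *single linear layer classifier* has $f(x,\theta)=w^\top x+b$.

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and apply these operations to matrices element by element. A *correlation matrix* is a Gram matrix of real unit vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $p$, unless stated otherwise.

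## 3 Standard theory of influence signs

We first collect the earlier work on which we build. The influence of $z_j$ on the loss at $z_i$ is [2]:

$$I_{loss}(\hat\theta,z_i,z_j)=-\nabla\mathcal L(z_i,\hat\theta)^\top H^{-1}\nabla\mathcal L(z_j,\hat\theta)=-r_ir_j\,g_i^\top H^{-1}g_j \tag{1}$$

where $r_i=\sigma(f(x_i,\hat\theta))-y_i$ and $g_i=\nabla_\theta f(x_i,\hat\theta)$. The role of the residuals $r_i$ is studied further in [3]. The rule of [1] says that (1) is negative when $y_i=y_j$ and positive otherwise. Since $r_i$ has the sign of $1-2y_i$, the rule predicts positive elements in the matrix:

$$S_{ij}=|r_i|\,|r_j|\;g_i^\top H^{-1}g_j \tag{2}$$

This matrix is positive semidefinite, has rank at most $\mu$, and satisfies $|S_{ij}|=|I_{loss}(\hat\theta,z_i,z_j)|$. The same holds for relative influence, which uses a positive definite Hessian computed on a subset of $\mathcal Z$. It also holds for classification influence, with $\mu$ counting only the classifier parameters.

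Let $X,Y$ be independent, identically distributed unit vectors in $\mathbb R^d$. For every positive integer $j$:

$$\mathbb E\langle X,Y\rangle^j=\|\mathbb E X^{\otimes j}\|^2\ge0,\qquad \mathbb E\langle X,Y\rangle^2=\operatorname{tr}\big[(\mathbb EXX^\top)^2\big]\ge\frac1d \tag{3}$$

The second relation is the Welch bound [4].

Two lines of work are closest to ours. The first shows that the map $t\mapsto\operatorname{sign}(t)|t|^p$, applied to each element, preserves positive semidefiniteness in all sizes only for odd integers $p$ [5][6]. After a diagonal rescaling, this says that for other $p$ the ratio we study can exceed one. It does not say that the ratio is unbounded, and tensor powers of an example drive its ratio back to one.

The second exchanges the roles of elements and eigenvalues. For a graph on $n$ vertices, the sum of the squared negative eigenvalues can exceed that of the positive ones by a factor of order $n^{1/4}$ [7], and no more [8]. Our case $p=2$ is a counterpart of this result. Its example is an affine relative of the generalized quadrangles of [7], and we borrow from [8] the interpolation between odd moments. A different parity effect, concerning where a positive definite function can concentrate, is treated in [9].

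## 4 Opposed influence

**Definition 1** (Opposition ratio). For $p>0$ and a non-zero positive semidefinite matrix $K$, let:

$$\rho_p(K)=\frac{\sum_{i,j}(K_{ij})_-^p}{\sum_{i,j}(K_{ij})_+^p} \tag{4}$$

The *opposition ratio* of a trained model is $\rho_p(S)$. We denote by $\rho_p^*(d)$ the supremum of (4) over matrices of any size and of rank at most $d$.

Test points and training points thus range over the same set. Self-influence counts in favor of the rule, so leaving it out would only strengthen our lower bounds. The function $\rho_p^*$ is non-decreasing, and two opposite vectors show that $\rho_p^*(1)\ge1$.

Every model has opposition ratio at most $\rho_p^*(\mu)$. A converse needs proof, because the gradients in (1) must sum to zero and must come from the same data as the Hessian.

**Theorem 1** (On realizing a Gram matrix as influence). *Let $K\neq0$ be positive semidefinite of rank at most $d$, and let $p,\eta>0$. There is a data set with $d+1$ non-negative features on which the single linear layer classifier has a unique optimum, a positive definite Hessian and training accuracy at least $1-\eta$, and for which $|\rho_p(S)-\rho_p(K)|\le\eta$.*

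*Proof.* Write $K$ as the Gram matrix of $v_1,\dots,v_\ell\in\mathbb R^d$. After scaling $K$ down, there are $a_1,\dots,a_d\in\mathbb R^d$ with $\sum_iv_iv_i^\top+\sum_ja_ja_j^\top=I$. Constants in this proof may depend on these vectors.

Feature vectors have the form $(v,\xi)\in\mathbb R^d\times\mathbb R$, so that $g=(v,\xi,1)$. Our candidate optimum is $f(v,\xi)=\xi$. The *pair* $[v,\xi]$ consists of the point $(v,\xi)$ with label 1 and the point $(v,-\xi)$ with label 0. Both points have $|r|=\sigma(-\xi)$. Their loss gradients and loss Hessians sum, respectively, to:

$$\big(0,\,-2\xi\sigma(-\xi),\,0\big),\qquad 2\sigma'(\xi)\begin{pmatrix}vv^\top&0&v\\0&\xi^2&0\\v^\top&0&1\end{pmatrix} \tag{5}$$

For large $L$, the data set consists of:

- the outlier pairs $[v_i,-L]$;
- the anchor pairs $[-v_i,L]$, $[a_j,L]$ and $[-a_j,L]$;
- $M=\lceil L^2\rceil$ copies of a pair $[0,\xi_0]$.

By (5), the total gradient vanishes when:

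$$M\xi_0\sigma(-\xi_0)=\ell L\sigma(L)-(\ell+2d)L\sigma(-L) \tag{6}$$

The right side is $(1+o(1))\ell L$. The left side has order $L^2$ at $\xi_0=1$ and tends to zero at $\xi_0=\sqrt L$. So (6) has a solution in $[1,\sqrt L]$, and this solution satisfies $M\sigma(-\xi_0)\ge1$ for large $L$. Since $\sigma'$ is even, relation (5) gives:

$$nH=\operatorname{diag}\big(4\sigma'(L)I,\ h_1,\ h_2\big),\qquad h_1,h_2\ge2M\sigma'(\xi_0)\ge1$$

The risk is convex, so the candidate is its unique minimizer. Only the $2\ell$ outliers are misclassified, so the accuracy tends to one.

For two points with first components $v,v'$ and residuals $r,r'$, the corresponding element of $4\sigma'(L)S/n$ is:

$$|r|\,|r'|\,\big(\langle v,v'\rangle+O(L^2e^{-L})\big)$$

Outliers have $|r|\to1$, anchors have $|r|\le e^{-L}$, and the remaining points have $v=0$. Hence the block of the outliers converges to a $2\times2$ array of copies of $K$. Each of the $O(L^4)$ other elements is $O(L^2e^{-L})$. It follows that $\rho_p(S)\to\rho_p(K)$.

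Finally, we translate the features to make them non-negative. The bias absorbs the translation. This replaces $g$ by $Tg$ and $H$ by $THT^\top$ for an invertible $T$, which leaves $S$ unchanged. ∎

The worst opposition ratio of a model with $\mu\ge3$ parameters therefore lies between $\rho_p^*(\mu-2)$ and $\rho_p^*(\mu)$. From now on we can work with matrices.

## 5 A one-sided Welch bound

The next theorem controls all squared inner products by the positive inner products alone. Its proof uses the non-negativity of a weighted count of triangles, as do the eigenvalue bounds of [10] and [8]. We combine this with an optimization of weights in the manner of Motzkin and Straus [11].

**Theorem 2** (On the positive elements of a correlation matrix). *For every correlation matrix $K$ and all weights $w_i\ge0$:*

$$\sum_{i,j}w_iw_jK_{ij}^2\;\le\;2\sum_{i,j}w_iw_j(K_{ij})_+^{3/2} \tag{7}$$

*Proof.* Let $F_{ij}=K_{ij}^2$ and $G_{ij}=(K_{ij})_+^{3/2}$. Since $G_{ii}=1$, the ratio $w^\top Fw/w^\top Gw$ is continuous on the probability simplex. Let $\lambda$ be its maximum, attained at $w$. We must show that $\lambda\le2$.

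The quadratic form of $F-\lambda G$ is non-positive on the non-negative orthant and vanishes at $w$. Differentiating in the positive coordinates of $w$ gives:

$$(Fw)_i=\lambda(Gw)_i\quad\text{whenever }w_i>0 \tag{8}$$

Set $W=\operatorname{diag}(w)$, $A=W^{1/2}K_+W^{1/2}$ and $B=W^{1/2}K_-W^{1/2}$. By cyclicity of the trace:

$$4\operatorname{tr}A^3=\operatorname{tr}(A-B)^3+4\operatorname{tr}B^3+3\operatorname{tr}\big[(A+B)(A-B)(A+B)\big]$$

The second term on the right is non-negative because $B$ has non-negative elements. The third is non-negative because $A-B$ is positive semidefinite and $A+B$ is symmetric. Hence:

$$\operatorname{tr}(A-B)^3\le4\operatorname{tr}A^3 \tag{9}$$

To bound the left side, write $K_{ij}=\langle e_i,e_j\rangle$ with unit vectors $e_i$. A vector is at least as long as its projection on $e_i$, so:

$$\operatorname{tr}(A-B)^3=\sum_iw_i\Big\|\sum_jw_jK_{ij}e_j\Big\|^2\ge\sum_iw_i(Fw)_i^2 \tag{10}$$

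To bound the right side, we use the arithmetic-geometric mean inequality in the form $3abc\le(ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}$ for $a,b,c\ge0$. By symmetry of the indices:

$$\operatorname{tr}A^3=\sum_{i,j,k}w_iw_jw_k(K_{ij})_+(K_{jk})_+(K_{ki})_+\le\sum_iw_i(Gw)_i^2 \tag{11}$$

The last sum is positive, so relations (8)–(11) give $\lambda^2\le4$. ∎

**Corollary 1** (One-sided Welch bound). *If $0<s\le3/2$ and $X,Y$ are independent, identically distributed unit vectors in $\mathbb R^d$, then $\mathbb E\langle X,Y\rangle_+^s\ge 1/(2d)$. Equality holds for the uniform distribution on the $2d$ signed coordinate vectors.*

*Proof.* Relation (7) extends from finitely supported distributions to all distributions by weak approximation. We combine it with (3) and with $t_+^s\ge t_+^{3/2}$ for $t\le1$. The equality case is immediate. ∎

The same distribution shows that the constant in (7) is optimal. The optimality of the exponent is shown in the next section. We note that (7) is not a combination of the moment inequalities $\mathbb E\langle X,Y\rangle^j\ge0$: no power series with non-negative coefficients lies below $2t_+^{3/2}-t^2$ on both sides of zero.

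## 6 Odd and non-odd exponents

Our examples are mostly functions on finite abelian groups. If a real function $\kappa$ is a non-negative combination of at most $d$ characters, then the matrix $\kappa(X-Y)$ is positive semidefinite of rank at most $d$. Its ratio (4) is $\sum_X\kappa(X)_-^p/\sum_X\kappa(X)_+^p$, which we denote by $\rho_p(\kappa)$.

Let $q$ be a power of two, and let $\psi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character. For $z\in\mathbb F_{q^2}$ we write $\bar z=z^q$. The map $z\mapsto z\bar z$ takes each non-zero value of $\mathbb F_q$ exactly $q+1$ times, so:

$$\sum_{z\in\mathbb F_{q^2}}\psi(az\bar z)=-q\qquad\text{for }a\in\mathbb F_q\setminus\{0\} \tag{12}$$

Let $\mathrm{Herm}_m$ be the additive group of $m\times m$ matrices over $\mathbb F_{q^2}$ that equal their conjugate transpose $X^*$. The following lemma is standard in the theory of Hermitian forms graphs [12, Section 9.5].

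**Lemma 1** (On the rank of a Hermitian matrix). *The function $\kappa_m(X)=(-q)^{-\operatorname{rank}X}$ on $\mathrm{Herm}_m$ satisfies:*

$$\kappa_m(X)=q^{-2m}\sum_{v\in\mathbb F_{q^2}^m}\psi(v^*Xv)=q^{-2m}\Big(1+(q+1)\sum_{\chi\in\mathcal X}\chi(X)\Big) \tag{13}$$

*where $\mathcal X$ is a set of non-trivial characters with $|\mathcal X|+1\le q^{2m-1}$. For fixed $m$ and $q\to\infty$, there are $(1+o(1))q^{r(2m-r)}$ matrices of rank $r$.*

*Proof.* In a suitable basis, a Hermitian form of rank $r$ is $\sum_{i\le r}v_i\bar v_i$. The first equality then follows from (12). Two vectors give the same character exactly when they give the same matrix $vv^*$. This happens when they differ by one of the $q+1$ scalars $c$ with $c\bar c=1$. The second equality follows, with $|\mathcal X|=(q^{2m}-1)/(q+1)$.

A form of rank $r$ is determined by its radical and by a non-degenerate form on the quotient. There are $(1+o(1))q^{2r(m-r)}$ radicals, and $|GL_r(q^2)|/|U_r(q)|=(1+o(1))q^{r^2}$ such forms. ∎

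The sign of $\kappa_m$ alternates with the rank. We choose $m$ so that almost all of the $\mathbb L_p$ mass sits on rank one.

**Theorem 3** (On the exponents for which labels control influence). *If $p$ is an odd integer, then $\rho_p^*(d)=1$ for all $d$. For any other $p>0$, let $2k\ge0$ be the nearest even integer. Then:*

$$\rho_p^*(d)\gtrsim d^{\frac{1-|p-2k|}{2k+1}} \tag{14}$$

*Proof.* If $p$ is odd and $K_{ij}=\langle v_i,v_j\rangle$, then $\sum_{i,j}K_{ij}^p=\|\sum_iv_i^{\otimes p}\|^2\ge0$. Hence $\rho_p(K)\le1$.

Otherwise, let $\varepsilon=p-2k\in(-1,1)$ and $m=k+1$. By Lemma 1, the matrices of rank $r$ contribute to $\sum_X|\kappa_m(X)|^p$ the amount:

$$(1+o(1))\,q^{r(2m-r-p)}=(1+o(1))\,q^{r(2-\varepsilon-r)}$$

Rank zero contributes $1$. Rank one, where $\kappa_m$ is negative, contributes $(1+o(1))q^{1-\varepsilon}$. Each rank $r\ge2$ contributes $O(q^{-2\varepsilon})$. Therefore:

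$$\rho_p^*(q^{2k+1})\ge\rho_p(\kappa_m)\gtrsim\frac{q^{1-\varepsilon}}{1+q^{-2\varepsilon}}\gtrsim q^{1-|\varepsilon|}$$

Since $q$ is any power of two and $\rho_p^*$ is non-decreasing, relation (14) follows. ∎

Now take $m=2$. Then $\sum_X\kappa_2(X)^2\gtrsim q$, while $\sum_X\kappa_2(X)_+^s\le1+q^{4-2s}$. So for $s>3/2$, relation (7) with exponent $s$ fails for every constant.

The data set of Theorem 1 places its influence on a few outliers. For $p>1$, the bound (14) needs no such points.

**Corollary 2** (Opposed influence with binary features). *Let $p>1$ not be an odd integer, and fix an integer $M\ge2$. The order of growth in (14) is attained, with constants depending also on $M$, by exactly trained single linear layer classifiers with features in $\{0,1\}$. These classifiers have accuracy $M/(M+1)$ and make every prediction with confidence $M/(M+1)$.*

*Proof.* Here $m=k+1\ge2$. For each $X\in\mathrm{Herm}_m$ and $s\in\{\pm1\}$, take $M+1$ points with features $((\chi(X))_{\chi\in\mathcal X},s)$. Give $M$ of them the label $(1+s)/2$, and give the last one the other label.

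The logit $f=s\ln M$ reproduces every label frequency, so it is optimal. The features and the constant function are orthonormal, so $H$ is a multiple of the identity. By (13), the elements of $S$ are a fixed positive multiple of:

$$|r|\,|r'|\,\big(\kappa_m(X-Y)+O(q^{1-2m})\big)=(1+o(1))\,|r|\,|r'|\,\kappa_m(X-Y)$$

where we used $|\kappa_m|\ge q^{-m}$. All values $|r|$ lie in $[1/(M+1),1]$, so $\rho_p(S)\asymp\rho_p(\kappa_m)$. There are at most $q^{2m-1}+1$ parameters. An affine change of features from $\{\pm1\}$ to $\{0,1\}$ leaves $S$ unchanged. ∎

## 7 On the growth of opposed influence with the number of parameters

We now determine the order of $\rho_p^*(d)$. Let:

$$\alpha(p)=\begin{cases}1-p,&0<p\le1\\[2pt] (p-1)(2-p)/p,&1\le p\le3/2\\[2pt] (p-1)/3,&3/2\le p\le2\\[2pt] (p-1)(3-p)/(p+1),&2\le p\le3\end{cases} \tag{15}$$

The main theorem follows from one upper bound and three further constructions.

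**Lemma 2** (On the upper bounds). *For $p\le3$ it holds that $\rho_p^*(d)\lesssim d^{\alpha(p)}$. For $p\ge3$ and an integer $k$ with $|p-2k|\le1$, it holds that $\rho_p^*(d)\lesssim d^{(1-(p-2k)^2)/4}$.*

*Proof.* Let $K$ be the Gram matrix of vectors $v_i\in\mathbb R^d$, which we may assume non-zero. Let $X,Y$ be independent, each equal to $v_i/\|v_i\|$ with probability proportional to $\|v_i\|^p$. We set:

$$t=\langle X,Y\rangle,\qquad P_s=\mathbb E\,t_+^s,\qquad N_s=\mathbb E\,t_-^s,\qquad P=P_p$$

Then $\rho_p(K)=N_p/P$. Relation (3), Jensen's inequality, the bound $|t|\le1$ and Theorem 2 give:

$$N_j\le P_j\ \ (j\text{ odd}),\qquad P_s\le P^{\min(1,s/p)},\qquad \frac1d\le P_2+N_2\le2P_{3/2} \tag{16}$$

In each range of $p$ we bound $P$ from below using (16), and we bound $N_p$ from above using Hölder's inequality.

*Range $0<p\le1$.* Here $P\ge1/(2d)$ and $N_p\le N_1^p\le P^p$. Hence $N_p/P\le(2d)^{1-p}$.

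*Range $1\le p\le3/2$.* Here $P\ge1/(2d)$ and $N_2\le2P$. Hence:

$$\frac{N_p}{P}\le\frac{N_1^{2-p}N_2^{p-1}}{P}\lesssim P^{\frac{2-p}{p}+p-2}=P^{-\frac{(p-1)(2-p)}{p}}\lesssim d^{\alpha(p)}$$

*Range $3/2\le p\le2$.* Here $P^{3/(2p)}\ge1/(2d)$ and $N_2\le2P^{3/(2p)}$. Hence:

$$\frac{N_p}{P}\le\frac{N_1^{2-p}N_2^{p-1}}{P}\lesssim P^{\frac{2-p}{p}+\frac{3(p-1)}{2p}-1}=P^{-\frac{p-1}{2p}}\lesssim d^{\alpha(p)}$$

*Range $2\le p\le3$.* Here $d^{-2}\le\mathbb E|t|\cdot\mathbb E|t|^3\le4P_1P_3\le4P^{(p+1)/p}$. Hence:

$$\frac{N_p}{P}\le\frac{N_1^{(3-p)/2}N_3^{(p-1)/2}}{P}\le P^{-\frac{(p-1)(3-p)}{2p}}\lesssim d^{\alpha(p)}$$

*Range $p\ge3$.* Here $d^{-3/2}\le\mathbb E|t|^3\le2P^{3/p}$. Write $p=j+2\tau$ with $j=2k-1$ and $\tau\in[0,1]$. Then:

$$\frac{N_p}{P}\le\frac{N_j^{1-\tau}N_{j+2}^{\tau}}{P}\le P^{-\frac{2\tau(1-\tau)}{p}}\lesssim d^{\tau(1-\tau)}$$

Since $\tau(1-\tau)=(1-(p-2k)^2)/4$, the proof is complete. ∎

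**Lemma 3** (On sparse random graphs). *For $1<p\le3/2$ it holds that $\rho_p^*(d)\gtrsim d^{\alpha(p)}$.*

*Proof.* Let $D=d^{2(p-1)/p}$ and $\pi=D/d\le d^{-1/3}$. Let $A$ be the adjacency matrix of a random graph on $d$ vertices whose edges appear independently with probability $\pi$. By [13, Theorem 5.2], there is an absolute constant $C$ such that, whenever $D\ge\ln d$, the operator norm of $A-\mathbb EA$ is at most $C\sqrt D$ with probability at least $1-1/d$. For large $d$ we can thus fix a graph that satisfies this bound and has at least $dD/4$ edges.

With $J$ denoting the all-ones matrix, the following $d\times d$ matrix is positive semidefinite:

$$K=(C\sqrt D+\pi)I-(A-\mathbb EA)=C\sqrt D\,I+\pi J-A$$

Its elements are $\pi-1$ on the edges, $\pi$ on the non-edges and $O(\sqrt D)$ on the diagonal. The choice of $D$ gives $d\pi^p=D^{p/2}$, so:

$$\rho_p(K)\gtrsim\frac{D}{D^{p/2}+d\pi^p}\gtrsim D^{1-p/2}=d^{\alpha(p)}$$

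This proves the lemma. ∎

The last two constructions keep only some of the characters in (13), which lowers the rank.

**Lemma 4** (On restricting to an additive subgroup). *For $2<p<3$ it holds that $\rho_p^*(d)\gtrsim d^{\alpha(p)}$.*

*Proof.* Let $U\subseteq\mathbb F_q$ be an additive subgroup of order $h\ge2$. Let $\varphi(c)$ be the average of $\psi(uc)$ over $u\in U\setminus\{0\}$. It equals $1$ for $q/h$ values of $c$, and $-1/(h-1)$ for the others. On the group $\mathbb F_q\times\mathbb F_{q^2}\times\mathbb F_q$ we define:

$$\kappa(a,b,c)=\frac{1}{(h-1)q^2}\sum_{u\in U\setminus\{0\}}\ \sum_{z\in\mathbb F_{q^2}}\psi\big(u(az\bar z+\bar bz+b\bar z+c)\big)$$

This is an average of at most $hq^2$ characters. Completing the square and using (12) when $a\neq0$, we obtain:

$$\kappa(a,b,c)=\begin{cases}-q^{-1}\varphi(c-b\bar b/a),&a\ne0\\ 0,&a=0,\ b\ne0\\ \varphi(c),&a=b=0\end{cases}$$

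The value $-1/q$ occurs at least $(q-1)q^3/h$ times. The positive values are $1$, which occurs $q/h$ times, and $1/(q(h-1))$, which occurs at most $q^4$ times. Hence:

$$\rho_p(\kappa)\gtrsim\frac{q^{4-p}/h}{q/h+q^{4-p}h^{-p}}\gtrsim\min\big(q^{3-p},\,h^{p-1}\big)$$

Let $h$ be the smallest power of two that is at least $q^{(3-p)/(p-1)}$, so that $2\le h\le q$. The ratio is then $\gtrsim q^{3-p}$ and the rank is at most $2q^{(p+1)/(p-1)}$. Monotonicity of $\rho_p^*$ extends the bound to all $d$. ∎

**Lemma 5** (On restricting to isotropic vectors). *For $3<p<5$ it holds that $\rho_p^*(d)\gtrsim d^{(1-|p-4|)/4}$.*

*Proof.* On $\mathrm{Herm}_3$ we define, using (13):

$$\kappa(X)=\sum_{\lambda\in\mathbb F_q}\kappa_3(X+\lambda I)=q^{-5}\sum_{v:\ v^*v=0}\psi(v^*Xv)$$

Since $\kappa(0)=1-(q-1)q^{-3}\le1$, the last sum has at most $q^5$ terms. Its non-zero vectors give equal characters in groups of $q+1$. The number of characters is therefore at most $1+(q^5-1)/(q+1)\le q^4$.

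The kernels of the matrices $X+\lambda I$ are eigenspaces of $X$, so their dimensions sum to at most three. This leaves three cases:

- Some $X+\lambda I$ is zero. There are $q$ such matrices $X$, and $0<\kappa(X)\le1$.
- Some $X+\lambda I$ has rank one. This $\lambda$ is unique, so there are $\asymp q^6$ such matrices. At most one other shift is singular, and it has rank two. Thus $\kappa(X)\le-q^{-1}+q^{-2}\le-1/(2q)$.
- Every shift has rank at least two. There are at most $q^9$ such matrices. At most three shifts have rank two, so $\kappa(X)\le3q^{-2}$.

Consequently:

$$\rho_p^*(q^4)\ge\rho_p(\kappa)\gtrsim\frac{q^{6-p}}{q+q^{9-2p}}\gtrsim q^{1-|p-4|}$$

Monotonicity again extends the bound to all $d$. ∎

**Theorem 4** (On the worst opposition ratio). *It holds that:*

$$\rho_p^*(d)\asymp d^{\alpha(p)}\quad\text{for }0<p\le3,\qquad\qquad\rho_4^*(d)\asymp d^{1/4} \tag{17}$$

*For $d\ge3$, the supremum of the opposition ratio over models with $d$ parameters has the same order. This remains true if we allow only single linear layer classifiers with non-negative features and training accuracy at least $1-\eta$, for any $\eta>0$.*

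*Proof.* The upper bounds are in Lemma 2. The lower bounds come from Theorem 3 for $p\in(0,1]\cup[3/2,2]\cup\{3\}$, from Lemma 3 for $1<p\le3/2$, from Lemma 4 for $2<p<3$, and from Lemma 5 for $p=4$. The statements about models follow from Theorem 1. ∎

## 8 Discussion

Some assumption on the inverse Hessian is needed for the sign rule of [1] to hold even approximately. Our examples have non-negative features, high accuracy and no error from ignoring a featurizer. Yet the pairs that obey the rule can carry only a share of order $d^{-1/3}$ of the squared influence, which is the least possible. On the same data they carry at least half of the absolute influence and at least half of its cubes. An experiment on the rule can therefore reach opposite conclusions depending on the norm it reports.

The effect does not come from linearization. Repeating every point of one of our data sets many times changes neither $\hat\theta$, nor $H$, nor the opposition ratio. By the implicit function theorem, the exact leave-one-out changes in loss, multiplied by the size of the data set, then converge to $-I_{loss}$. The lower bounds thus hold for exact retraining too.

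Our results concern the worst case, and we make no claim about typical data. For $p>3$, other than $p=4$ and the odd integers, we have proved polynomial growth with an exponent of at most $1/4$, but our upper and lower exponents differ. In particular, we do not know whether the true exponent at $p=2k$ tends to zero as $k$ grows.
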